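# Online Resource Procurement in Metric Edge-Cloud Networks with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node has finitely many virtual machines (VMs), so the requests that it cannot serve compete for VMs elsewhere. We study online reservation in a network with any number of edge and cloud sites. Each host has its own hard capacity, its own usage costs, and one contract, which consists of an upfront fee and a reservation period. In every time slot, unit-size requests are assigned afresh to reserved VMs at a metric latency cost, or are served on demand. We give a deterministic algorithm that respects all capacities and is $O(K\log M/\log\log M)$-competitive against the offline optimum with the same capacities. Here $K$ is the number of distinct reservation periods. The number $M\ge16$ is an upper bound on any one of three quantities: the largest reservation discount factor, the number of requests within the longest period, and the spread of the service costs. For every fixed $K$, the ratio is optimal up to a constant factor, even among randomized algorithms. For fixed $K$, arbitrary hard capacities therefore leave the order of the ratio the same as in uncapacitated online facility location.

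**Index Terms.** Edge computing, reservation, capacitated facility leasing, competitive analysis.

## I. Introduction

Computing capacity is sold in two forms. A VM rented on demand is paid for slot by slot. A reserved VM carries an upfront fee and is cheap to use until the reservation expires. An operator that does not know its future demand thus faces repeated rent-or-buy decisions. These are well understood when the supply of VMs is unlimited and their location does not matter [2], [3].

Neither condition holds at the network edge. Dinh, Liang, Quek, and Shin [1] asked how the capacity and processing cost of the edge interact with the prices of the cloud. For one edge node and one cloud contract, they obtained the competitive ratio $\max\{6,2p/\lambda\}$. In that bound, $p$ and $\lambda$ are the on-demand price and the edge cost, net of the usage cost of a reserved VM. Their method slices the demand into levels, which relies on all requests ranking the VMs in the same order. In a network of edge nodes there is no such order, and the operator must decide where to reserve as well as when.

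Without capacities, the network problem is online facility leasing. Its algorithms let each request pay toward a nearby facility in proportion to its connection cost [6]–[8]. Two examples show the difficulty that capacities add.

First, put $m$ free VMs at the points $0,\dots,m-1$ of a line and requests at $1,\dots,m$, with on-demand service expensive. One optimal assignment sends every request one step to the left. All requests then pay the same, yet a new VM removes the whole cost only if it is placed at $m$. Connection costs do not show where capacity is missing.

Second, put $m+1$ requests and $m$ free VMs at one site. The marginal cost of every request is the on-demand price, but that price is paid only once. Letting each request spend its marginal cost overspends by a factor of $m+1$.

This paper overcomes both difficulties without giving the online algorithm extra capacity. We assume metric latency costs, unit-size requests, free reassignment between slots, and one contract per host. Our contributions are the following.

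- We give a pricing rule that locates missing capacity. The payments it collects cover the current assignment cost. Apart from an amount comparable to the cost of any alternative assignment, they are made near VMs that this alternative uses.
- We build on this rule a deterministic $O(K\log M/\log\log M)$-competitive algorithm, with $K$ and $M$ as in the abstract. Capacities and fees may differ arbitrarily between hosts. To our knowledge, this is the first logarithmic guarantee for metric leasing with reusable hard capacities.
- We show that the order is optimal for fixed $K$, by adapting the lower bound of Fotakis [7]. For deterministic algorithms it is also optimal when $M\le K^{O(1)}$. We do not determine the optimal joint dependence on $K$ and $M$ in general, and our constants are large.

Section II reviews earlier work, and Section III gives the model. Section IV develops the pricing rule, and Section V presents and analyzes the online algorithm. Section VI gives the lower bounds, and Section VII concludes.

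## II. Related Work

Wang, Li, and Liang [2] found optimal deterministic and randomized ratios for one cloud contract with unlimited supply. Hu *et al.* [3] allowed contracts of several sizes and durations. The case of unit demand and $K$ durations is Meyerson's parking permit problem [4], whose deterministic ratio Coester and Turoczy [5] showed to be exactly $K$. Dinh *et al.* [1] added one edge node of finite capacity. In these models, requests have no location.

Meyerson [6] introduced online facility location, and Fotakis [7] proved that its ratio for $n$ requests is $\Theta(\log n/\log\log n)$. Nagarajan and Williamson [8] obtained $O(K\log n)$ for the leasing version. Abshoff *et al.* [9] gave bounds in terms of the lease lengths. All of these facilities have unlimited capacity.

Existing online models with capacities differ from ours. Cygan *et al.* [10] assume uniform fees and capacities and allow a facility to be opened at every arriving client, so capacity can always be added where it is needed. Azar *et al.* [11] and Buchbinder *et al.* [12] treat non-metric costs and permanent assignments, but allow capacities to be exceeded. With permanent assignments and exact capacities, even free servers force a deterministic ratio linear in their number [13]. In our model, as in [1], capacity is reused in every slot.

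We borrow several ideas. The alignment of reservations to fixed intervals is from [4] and is also used in [1]. Charging an optimal facility once per distance scale follows [6], [7]. Comparing two assignments along alternating paths is standard in offline capacitated facility location [14]. Raghvendra [15] controls the length of such paths by unequal weights, and our damped penalties have a similar role. Our rule for creating buyers resembles the ball rule of Mettu and Plaxton [16]. The new ingredients are the pricing rule of Section IV and the treatment of young and mature leases in Section V.

## III. System Model and Problem Statement

Table I lists the main notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $D_t$ | requests in slot $t$ |
| $w_i,\ \gamma_i,\ \tau_i$ | capacity, upfront fee, and period of host $i$ |
| $\theta_v$ | usage cost of VM $v$ |
| $c(u,v)$ | cost of serving request $u$ on VM $v$ |
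| $p$ | on-demand price |
| $\alpha_u,\ \beta_v$ | price of a request, rent of a VM |
| $c^*$ | offline optimal cost |

### A. Computing System Model

The sites form a finite metric space whose distance $d$ measures the cost of latency. Requests, hosts, and VMs are located at sites, and the distance between two of them is the distance between their sites.

In each slot $t=1,\dots,T$, a finite set $D_t$ of requests arrives. Each request needs one VM for that slot. A longer job is a sequence of such requests, and moving it is free.

### B. Edge and Cloud Resources

There is a known finite set of hosts. Host $i$ consists of $w_i$ VMs at one site. Paying $\gamma_i\ge0$ in slot $t$ reserves all of them for slots $t,\dots,t+\tau_i-1$. Overlapping reservations of one host give no extra capacity. A host is *paid* if $\gamma_i>0$ and *free* otherwise. We assume that some host is paid.

A reserved VM $v$ serves at most one request per slot. Serving $u$ on $v$ costs
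$$c(u,v)=\theta_v+d(u,v),$$
where $\theta_v\ge0$. Usage costs may differ within a host, so a nondecreasing convex load cost can be represented by its increments. The triangle inequality gives
$$c(u,v)\le d(u,u')+c(u',v),\qquad d(u,u')\le c(u,v)+c(u',v).\tag{1}$$
Any request may instead be served on demand at the price $p>0$.

**Remark 1.** The model of [1] has one site, one free host representing the edge, and sufficiently many identical single-VM paid hosts representing the cloud. Our model also covers edge servers that must themselves be leased.

### C. Problem Formulation

Let $\rho_{it}\in\{0,1\}$ indicate a reservation of host $i$ in slot $t$, with $\rho_{it}=0$ for $t\le0$. Let $a_{uv}\in\{0,1\}$ indicate that $v$ serves $u$. The problem is
$$
\begin{aligned}
\min\quad&\sum_{t}\Big[\sum_i\gamma_i\rho_{it}+\sum_{u\in D_t}\Big(\sum_v c(u,v)a_{uv}+p\big(1-\sum_v a_{uv}\big)\Big)\Big]\\
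\text{s.t.}\quad&\sum_v a_{uv}\le1\quad\text{for every request }u,\\
&\sum_{u\in D_t}a_{uv}\le\min\Big\{1,\sum_{t'=t-\tau_i+1}^{t}\rho_{it'}\Big\}\quad\text{for all }t,\ i,\text{ and VMs }v\text{ of }i .
\end{aligned}
$$
An online algorithm fixes the variables of slot $t$ after seeing $D_t$ and before seeing $D_{t+1}$.

Our bounds use four parameters.

- $K$ is the number of distinct periods of paid hosts.
- $\mu=\max\{1,\max_{i\text{ paid}}pw_i\tau_i/\gamma_i\}$ is the *discount factor*. It compares the on-demand cost of a fully used host with its fee.
- $n\ge1$ is a known upper bound on the number of requests in any $\max_{i\text{ paid}}\tau_i$ consecutive slots.
- $\Delta$ is the *spread*: the ratio of the largest to the smallest positive service cost between a site and a VM of a paid host. If no such cost is positive, $\Delta=1$.

### D. Competitive Ratio

**Definition 1.** An online algorithm is $\zeta$-competitive if its cost is at most $\zeta c^*$ on every demand sequence. For a randomized algorithm we use the expected cost on a sequence fixed in advance.

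## IV. Pricing Requests under Congestion

Fix a set $D$ of requests, a set of held VMs, and a working on-demand price $\bar p\in[0,p]$. The held VMs are divided into *young* and *mature* ones. In this section the division is arbitrary.

### A. Algorithm Description

Let $W$ be the least cost of serving $D$ with the held VMs and on-demand service at price $\bar p$. By duality for the assignment problem,
$$W=\max\Big\{\sum_{u\in D}\alpha_u-\sum_{v\text{ held}}\beta_v\ :\ \alpha_u\le\bar p,\ \ \alpha_u\le c(u,v)+\beta_v,\ \ \beta_v\ge0\Big\}.\tag{2}$$
Take an optimal solution. We call $\alpha_u$ the *price* of $u$ and $\beta_v$ the *rent* of $v$. Optimality gives $\alpha_u=\min\{\bar p,\min_v(c(u,v)+\beta_v)\}$. Hence, by (1),
$$0\le\alpha_u\le\bar p,\qquad|\alpha_u-\alpha_{u'}|\le d(u,u').\tag{3}$$
Write $\alpha(U)=\sum_{u\in U}\alpha_u$, and let $R$ be the total rent of the young VMs.

For $B\subseteq D$ and $\eta>0$, consider matching some requests of $B$ to distinct *mature* VMs. A matched request pays its service cost, and an unmatched request $u$ pays the penalty $\eta\alpha_u$. Let $g_B(\eta)$ be the minimum total.

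For $k=1,2,\dots$, take an optimal matching for $g_D(2^{-k})$, and let $U_k$ be its set of unmatched requests. Define
$$q_u=\sum_{k:\,u\in U_k}2^{-k},\qquad P=\sum_{u\in D}q_u\alpha_u=\sum_{k\ge1}2^{-k}\alpha(U_k).\tag{4}$$
In Section V, request $u$ will pay toward new reservations at the rate $q_u\alpha_u$.

### B. Performance Guarantee

We first show that the payments cover both the assignment cost and the rent of the young VMs.

**Lemma 1.** $P\ge W+R$.

*Proof.* In the problem defining $g_D(1)$, a request matched to $v$ pays at least $\alpha_u-\beta_v$, and an unmatched request pays $\alpha_u$. Thus
$$g_D(1)\ge\alpha(D)-\sum_{v\text{ mature}}\beta_v=W+R.$$
Using the matching for $2^{-k}$ at twice the penalty gives
$$g_D(2^{-k+1})-g_D(2^{-k})\le2^{-k}\alpha(U_k).$$
Since $g_D(\eta)\le\eta\,\alpha(D)\to0$ as $\eta\to0$, summing over $k$ gives $g_D(1)\le P$. ∎

The next lemma shows that the payments are made in useful places. The weights $q_u$ are computed without knowledge of the assignment $A$.

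**Lemma 2.** Let $A$ serve each request of $D$ either on demand at price $p$ or on its own VM, held or not. Let $x$ be the cost of $A$. There are numbers $q_{uv}\ge0$, for $u\in D$ and for the VMs $v$ that $A$ uses and that are not mature, such that

(a) $\sum_v q_{uv}\le q_u$ for each $u$, and $\sum_u q_{uv}\le1$ for each $v$;

(b) $\sum_{u,v}q_{uv}\,c(u,v)\le4x$;

(c) $P\le2x+\sum_{u,v}q_{uv}\alpha_u$.

*Proof.* Let $B$ be the set of requests that $A$ serves on mature VMs or on demand, and let $x_B$ be their cost in $A$. By (3), $g_B(\eta)\le x_B$ for $\eta\le1$.

Fix $k$ and put $\eta=2^{-k}$. Let $Z$ be the matching that defines $U_k$. Among the optimal matchings for $g_B(\eta)$, choose $Z'$ to minimize $|Z\triangle Z'|$. Let $U'_k\subseteq B$ be the set of requests of $B$ that $Z'$ leaves unmatched.

We construct an injection $\sigma_k:U_k\setminus U'_k\to D\setminus B$ such that
$$\sum_{u\in U_k\setminus U'_k}d(u,\sigma_k(u))\le4x_B.\tag{5}$$
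If $u\notin B$, set $\sigma_k(u)=u$. Otherwise $u$ is matched in $Z'$ but not in $Z$, so it is an end of a path component of $Z\triangle Z'$.

Suppose that the other end is a VM or a request of $B$. Then all requests on the path belong to $B$, because the interior ones are matched in $Z'$. We can therefore switch either matching along the path. The two changes in cost, penalties included, are negatives of each other. Both are nonnegative by optimality, so both are zero. Switching $Z'$ then gives an optimal matching closer to $Z$, a contradiction.

The other end is therefore a request $u'\in D\setminus B$, and we set $\sigma_k(u)=u'$. Different paths have different ends. These ends are matched in $Z$, whereas the fixed points of $\sigma_k$ are not. Hence $\sigma_k$ is injective.

Let $\ell$ and $\ell'$ be the total service costs of the $Z$-edges and the $Z'$-edges of the path. Switching $Z$ matches $u$ and leaves $u'$ unmatched, and it cannot reduce the cost. By (3) and $\eta\le1/2$,
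$$\ell\le\ell'+\eta(\alpha_{u'}-\alpha_u)\le\ell'+\tfrac12d(u,u').$$
By (1), $d(u,u')\le\ell+\ell'$. Together these give $d(u,u')\le4\ell'$. The paths are disjoint, and the edges of $Z'$ cost at most $g_B(\eta)\le x_B$. This proves (5).

Let $q_{uv}$ be the sum of $2^{-k}$ over all $k$ such that $u\in U_k\setminus U'_k$ and $A$ serves $\sigma_k(u)$ on $v$. Part (a) follows from (4), injectivity, and $\sum_k2^{-k}=1$. For each $k$, the pairs $(u,v)$ so obtained have total service cost at most $4x_B+(x-x_B)\le4x$, by (1) and (5). This gives (b).

For (c), using $Z'$ at half the penalty gives
$$2^{-k}\alpha(U'_k)\le2\big(g_B(2^{-k})-g_B(2^{-k-1})\big).$$
Consequently $\sum_k2^{-k}\alpha(U'_k)\le2g_B(1/2)\le2x$. Also, $\sum_k2^{-k}\alpha(U_k\setminus U'_k)=\sum_{u,v}q_{uv}\alpha_u$. Adding the two sums proves (c). ∎

## V. Online Resource Procurement and Allocation Algorithm

### A. Algorithm Description

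**Leases.** For each of the $K$ periods, partition time into consecutive intervals of that length. A *lease* $s$ consists of a paid host and one interval of its period. It inherits the site, the VMs, and the fee $\gamma_s$ of the host. Let $w_s(r)$ be the number of its VMs with usage cost at most $r$.

To buy a lease during its interval, the algorithm reserves the host. It regards the VMs as held until the interval ends and ignores the rest of the reservation. A lease and its VMs are young when bought and may later mature. The VMs of free hosts are always held and always mature.

**Scales.** Fix $b\ge2$. A *scale system* partitions $(0,\infty)$ into price ranges $J$, called scales. Each scale has a radius $r_J\ge0$, and for all $\alpha\in J$ we require:

- **(S1)** $28r_J\le\alpha$.
- **(S2)** If $v$ belongs to a paid host and $c(u,v)>r_J$, then $\alpha\le28b\,c(u,v)$.

The *geometric* system has the scales $J=(b^j,b^{j+1}]$ for $j\in\mathbb Z$, with $r_J=b^j/28$.

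**Accounts.** There is one account for each interval $I$ and scale $J$. It receives fictitious deposits from requests throughout $I$. It also maintains a set of *buyers*, each with a site, a credit limit, and a debt. With $r=r_J$, the account follows three rules.

- **(R1) Creating a buyer.** Let $s$ be any lease of $I$, bought or not. Suppose that the account has received at least $\gamma_s$ in total from requests within distance $r$ of $s$. Suppose also that it has no buyer with limit at least $\gamma_s$ within distance $4r$ of $s$. Then $s$ *founds* a buyer at its site, with limit $3\gamma_s$ and no debt.
- **(R2) Routing.** A deposit from $u$ goes to a buyer of largest limit among those within distance $5r$ of $u$, and reduces that buyer's debt. If there is no such buyer or no debt, the money is discarded. Every deposit counts in (R1), whatever happens to it.
- **(R3) Buying.** The *candidates* of a buyer are the unbought leases of $I$ that lie within distance $6r$ of it and have fee at most its limit. Suppose that a buyer has no debt, has a candidate, and is being routed money at a positive rate. Then it buys a candidate $s$ maximizing $w_s(r)/\gamma_s$, and its debt becomes $\gamma_s$.

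One further rule applies to all bought leases. Write $R_s$ for the total rent of the VMs of $s$.

- **(R4) Maturing.** A young lease $s$ becomes mature when the integral of $R_s$ since its purchase reaches $4K\gamma_s$.

Rates and integrals refer to an auxiliary clock. It runs from $t-1$ to $t$ while slot $t$ is processed.

> **Algorithm 1: processing slot $t$**
>
> **Input:** $D_t$ and a working price $p_t\in[0,p]$. By default $p_t=p$.
>
> 1. Compute $\alpha$, $\beta$, and $q$ as in Section IV, with $D=D_t$ and $\bar p=p_t$. Recompute them after every purchase and every maturing.
> 2. Run the clock for one unit. Each request with $\alpha_u>0$ deposits at rate $q_u\alpha_u/K$ into each of the $K$ accounts $(I,J)$ with $t\in I$ and $\alpha_u\in J$.
> 3. Whenever (R1), (R3), or (R4) applies, stop the clock. Apply these rules one at a time until none applies, and then resume.
> 4. At the end, serve $D_t$ by a cheapest assignment to the held VMs and to on-demand service at price $p_t$.

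Ties are broken in a fixed order.

**Remark 2.** With $m$ paid hosts, prices are computed at most $2m+1$ times per slot. Each lease founds at most one buyer per account, and each debt is cleared at most once. A slot therefore has polynomially many events, with constant rates between them. For rational data and a basic solution of (2), one matching is optimal for all $\eta\le2^{-k_0}$, where $k_0$ is polynomial in the input length. Thus (4) requires only polynomially many assignment problems.

### B. Performance Guarantee

Let $\Pi=\int_0^TP$ be the total of all deposits. The *nominal cost* $V_t$ is the sum of the fees of the leases bought in slot $t$ and the value of $W$ at the end of that slot. When $p_t=p$, this is the actual cost. Lemmas 3–5 hold for every choice of the prices $p_t\le p$.

**Lemma 3.** $\sum_tV_t\le8\Pi$.

*Proof.* Within a slot the set of held VMs only grows, so $W$ does not increase. By Lemma 1, the final values of $W$ sum to at most $\int W\le\Pi$.

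Now fix an account. Every lease bought by a buyer is paid off by deposits, except possibly its last one, whose fee is at most the buyer's limit. It suffices to show that the limits total at most six times the deposits of the account.

When $s$ founds a buyer, mark $\gamma_s$ units of the money deposited within distance $r$ of $s$. Any earlier marks on this money were made by founders within distance $2r$ of $s$. These founders and $s$ are pairwise within distance $4r$. By (R1), in order of creation each has more than three times the fee of the previous one. The earlier founders have therefore marked less than $\gamma_s(1/3+1/9+\cdots)=\gamma_s/2$.

So at least $\gamma_s/2$ units are marked for the first time. The founders' fees total at most twice the deposits, and the limits at most six times the deposits. Over all accounts, the fees paid are at most $7\Pi$. ∎

**Lemma 4.** Consider an account $(I,J)$ with radius $r$ while the clock is running. Let $o$ be an unbought lease of $I$. Suppose that the account has received at least $\gamma_o$ from within distance $r$ of $o$. Then all money now being deposited in it from within distance $r$ of $o$ pays off leases $s$ with
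$$d(s,o)\le12r,\qquad\frac{w_s(r)}{\gamma_s}\ge\frac{w_o(r)}{\gamma_o}.\tag{6}$$

*Proof.* Since (R1) does not apply, some buyer with limit at least $\gamma_o$ lies within $4r$ of $o$. It lies within $5r$ of the depositor. By (R2), the money goes to a buyer with limit at least $\gamma_o$ that lies within $6r$ of $o$.

The lease $o$ has been a candidate of that buyer ever since the buyer was created. As (R3) does not apply, the buyer has a debt for some lease $s$. This lease lies within $6r$ of the buyer and was chosen while $o$ was a candidate. This gives (6). ∎

We next fix a reference solution. Write $c^*=F^*+X$, where $F^*$ is the total fee of an optimal solution and $X$ is its service cost, including on-demand service. Let $O$ be the set of leases whose host that solution has reserved in some slot of the lease's interval. A reservation meets at most two intervals of its own period. Hence
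$$F:=\sum_{o\in O}\gamma_o\le2F^*.\tag{7}$$

Between consecutive events of slot $t$, apply Lemma 2 with $A$ equal to the optimal solution's assignment of $D_t$. We say that $u$ sends *flow* to $v$ at rate $q_{uv}\alpha_u$. The VM $v$ belongs to a current lease $o\in O$, which is young or unbought.

This flow is *local to the pair* $(o,J)$ if $o$ is unbought, $\alpha_u\in J$, and $c(u,v)\le r_J$. For a finite set $\mathcal Q$ of pairs, let $E(\mathcal Q)$ be the total local flow, over all time, of the pairs outside $\mathcal Q$.

**Lemma 5.** For every $\mathcal Q$,
$$\frac\Pi2\le113\,bX+4KF+9K\sum_{(o,J)\in\mathcal Q}\gamma_o+E(\mathcal Q).\tag{8}$$

*Proof.* By Lemma 2(c), $\Pi$ is at most $2X$ plus the total flow. We divide the flow into three parts.

*1. Flow that is not local.* If $o$ is young, then $\alpha_u\le c(u,v)+\beta_v$. By Lemma 2(a) and (R4), the terms $q_{uv}\beta_v$ contribute at most $4K\gamma_o$ over the time that $o$ is young. If $o$ is unbought and the flow is not local, then $\alpha_u\le28b\,c(u,v)$ by (S2). By Lemma 2(b), all flow that is not local totals at most
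$$112\,bX+4KF.\tag{9}$$

To treat local flow, we label the deposits. Let $o$ have interval $I$. When $u$ sends local flow to $(o,J)$ at rate $f$, give the label $o$ to a part $f/K$ of its deposit rate into the account $(I,J)$. By Lemma 2(a), no money needs two labels.

Let $z(o,J)$ be the amount in this account labelled $o$ so far. The local flow of the pair so far equals $Kz(o,J)$. By Lemma 4, all this money beyond the first $\gamma_o$ units pays off leases satisfying (6). Let $y(o,s)$ be the part of that later money which has gone to $s$. Each bought lease belongs to one account, and
$$\sum_o y(o,s)\le\gamma_s.\tag{10}$$
Call $(o,J)$ *backed* when the young leases $s$ bought by its account satisfy $\sum_sy(o,s)\ge8\gamma_o$.

*2. Local flow of backed pairs.* Consider a backed pair receiving local flow, and put $r=r_J$. Let $u$ have the largest price among the requests sending this flow. The flow enters only VMs with usage cost at most $r$. By Lemma 2(a), its rate is at most $w_o(r)\alpha_u$.

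Let $s$ be a young lease of the account with $y(o,s)>0$. Let $v'$ be a VM of $s$ with $\theta_{v'}\le r$. By (6) and (S1),
$$c(u,v')\le r+d(u,o)+d(o,s)\le14r\le\alpha_u/2.$$
The constraints of (2) give $\beta_{v'}\ge\alpha_u/2$. Hence $R_s\ge w_s(r)\alpha_u/2$. Summing over the young leases of the account and using (6) again,
$$\sum_s\frac{y(o,s)}{\gamma_s}R_s\ \ge\ 8\gamma_o\cdot\frac{w_o(r)}{\gamma_o}\cdot\frac{\alpha_u}{2}\ =\ 4w_o(r)\alpha_u.$$
Now sum over the backed pairs. By (10), their local flow has total rate at most $R/4$. By Lemma 1, its integral is at most $\Pi/4$.

*3. Local flow of pairs that are not backed.* Let $Y(o,J)$ be the final value of $\sum_sy(o,s)$, taken over the leases of the account that ever mature. Whenever the pair is not backed,
$$z(o,J)\le9\gamma_o+Y(o,J).$$
Since $z(o,J)$ starts at zero and is continuous and nondecreasing, its total increase at such times obeys the same bound. The pair therefore receives at most $9K\gamma_o+KY(o,J)$ of local flow while it is not backed.

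By (10), (R4), and Lemma 1,
$$K\sum_{o,J}Y(o,J)\le K\sum_{s\text{ matures}}\gamma_s\le\frac14\int R\le\frac\Pi4.$$
We use these bounds for the pairs in $\mathcal Q$, and $E(\mathcal Q)$ for the other pairs.

Adding the three parts gives
$$\Pi\le(112b+2)X+4KF+\frac\Pi2+9K\sum_{(o,J)\in\mathcal Q}\gamma_o+E(\mathcal Q).$$
Since $b\ge2$, this implies (8). ∎

It remains to count the scales that matter for each lease of $O$.

**Proposition 1.** Let $M=\mu$ or $M=\Delta$, and let $b\ge2$. With $p_t=p$ and a suitable scale system, Algorithm 1 has competitive ratio at most
$$\max\{1808\,b,\ 288K(\log_bM+4)\}.$$

*Proof.* For $M=\mu$, use the geometric system. Let $\mathcal Q$ pair every $o\in O$ with every scale that meets $(p/\mu,p]$. There are at most $\log_b\mu+2$ such scales. Local flow outside $\mathcal Q$ has $\alpha_u\le p/\mu$. By Lemma 2(a), a lease of host $i$ receives at most $w_i\tau_ip/\mu\le\gamma_i$ of this flow. Thus $E(\mathcal Q)\le F$.

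For $M=\Delta$, let $\delta$ be the smallest positive service cost in the definition of $\Delta$, or $\delta=1$ if there is none. Put $l=\lceil\log_b\Delta\rceil$ and use these scales:

- $(0,28\delta]$, with radius $0$;
- $(28\delta b^{j-1},28\delta b^j]$, with radius $\delta b^{j-1}$, for $1\le j\le l$;
- $(28\delta b^l,\infty)$, with radius $\delta b^l$.

All of them satisfy (S1), and the middle ones satisfy (S2) directly. The first satisfies (S2) because a positive service cost of a paid host is at least $\delta$. The last satisfies it because no such cost exceeds its radius. There are at most $\log_b\Delta+3$ scales. Let $\mathcal Q$ contain all pairs, so that $E(\mathcal Q)=0$.

In both cases, Lemma 5 gives
$$\Pi/2\le113\,bX+9K(\log_bM+4)F.$$
Lemma 3 and (7) complete the proof. ∎

To remove all dependence on the prices, we lower the working price. At the start of slot $t$, let $\phi_t$ be the least $\phi\ge0$ for which at least one of the following holds:

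- $\phi\ge p$.
- All of $D_t$ can be assigned to distinct VMs at service cost at most $\phi$ each, using only held VMs and VMs of hosts with fee at most $\phi$.

This number can be found by bipartite matching.

> **Algorithm 2**
>
> Run Algorithm 1 with the geometric system and $p_t=\min\{p,2n\phi_t\}$. If $p_t<p$ and Step 4 would use on-demand service, use the assignment defining $\phi_t$ instead. Reserve the hosts that it needs, without reporting these reservations to Algorithm 1.

**Proposition 2.** For $b\ge\max\{2,K\}$, Algorithm 2 is $O(b+K\log_bn)$-competitive.

*Proof.* We have $\phi_t\le p_t\le p$. If $p_t<p$, the assignment defining $\phi_t$ therefore exists. With its fees, it costs at most $2|D_t|\phi_t\le p_t$. It replaces an assignment of nominal cost at least $p_t$. So the actual cost of slot $t$ is at most $V_t$.

We also have $\phi_t\le V_t$. This is clear if Step 4 of Algorithm 1 uses on-demand service. Otherwise its assignment shows that $\phi=V_t$ meets the second condition above. By Lemma 3,
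$$\sum_t\phi_t\le8\Pi.\tag{11}$$

Put $N=2^{14}K^2n^2$ and $L=\log_b(2n^2N)+2$. Call $o\in O$ *cheap in slot $t$* if the optimal solution uses one of its VMs in that slot and $\gamma_o<\phi_t/N$. Let $\mathcal Q$ contain

- all pairs $(o,J)$ for which $J$ meets $(\gamma_o/n,\ 2nN\gamma_o]$;
- for each $t$, all pairs for which $o$ is cheap in slot $t$ and $J$ meets $(\phi_t/N,\ 2n\phi_t]$.

Each of these ranges meets at most $L$ scales, and at most $n$ leases are cheap in one slot. Therefore
$$\sum_{(o,J)\in\mathcal Q}\gamma_o\le LF+\frac{Ln}{N}\sum_t\phi_t.$$

Consider local flow in slot $t$ to a pair $(o,J)\notin\mathcal Q$. We always have $\alpha_u\le2n\phi_t$. If $o$ is cheap in this slot, then $\alpha_u\le\phi_t/N$. By Lemma 2(a), such flow totals at most $n\phi_t/N$ in the slot. If $o$ is not cheap, then $\alpha_u\le2nN\gamma_o$, and so $\alpha_u\le\gamma_o/n$. The optimal solution serves at most $n$ requests on $o$, so such flow to $o$ totals at most $\gamma_o$ over its whole interval. Hence
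$$E(\mathcal Q)\le F+\frac nN\sum_t\phi_t.$$

Lemma 5 and (11) now give
$$\frac\Pi2\le113\,bX+(9KL+5K)F+\frac{8n(9KL+1)}{N}\,\Pi.$$
Since $L\le17+4\log_2(Kn)\le17Kn$, the last coefficient is at most $1360/2^{14}<1/4$. Thus
$$\Pi\le452\,bX+4(9KL+5K)F.$$
Finally, $b\ge\max\{2,K\}$ gives $L\le19+4\log_bn$. Lemma 3 and (7) complete the proof. ∎

Combining the two propositions yields the main result.

**Proposition 3.** Let $M\ge16$ and $\min\{\mu,n,\Delta\}\le M$. The problem of Section III has a deterministic online algorithm that respects all capacities and has competitive ratio
$$O\!\left(K+\frac{K\log M}{\log(K+\log M)}\right).$$
In particular, the ratio is $O(K\log M/\log\log M)$. The implied constants are absolute.

*Proof.* Take $b=K+\sqrt{\log_2M}$. Apply Proposition 1 or 2 to the smallest of $\mu$, $n$, and $\Delta$. The ratio is $O(b+K\log_bM)$.

We have $\log b\ge\frac12\log(K+\log_2M)$, which bounds the second term as required. If $\sqrt{\log_2M}\le K$, then $b\le2K$. Otherwise $b=O(\sqrt{\log M})$ and $\log(K+\log M)=O(\log\log M)$, so $b$ is again within the stated bound. ∎

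**Remark 3.** The bound $O(K\log n/\log\log n)$, for $n\ge16$, does not require knowing $n$. Use the guesses $2^{2^j}$ for $j\ge2$, and restart the algorithm whenever the current guess is exceeded. Each run sees a part of the demand whose optimum is at most $c^*$. The ratios $O(K2^j/j)$ of the runs sum to the stated bound.

Proposition 2 also holds with $p=\infty$, provided that the requests of a slot never outnumber the VMs. In that case $\phi_t$ and $p_t$ are finite, and the proof is unchanged.

**Remark 4.** In the model of [1], $K=\Delta=1$. Proposition 1 then gives an absolute constant, with no term $p/\lambda$. That constant is far larger than $6$, so it is not a numerical improvement at the prices considered in [1].

## VI. Lower Bounds

The following construction adapts that of Fotakis [7]. We include it to check that all three parameters can be bounded at once.

**Proposition 4.** For every integer $h\ge2$ there is a system with $K=1$ and $\mu,n,\Delta\le h^h$ on which every randomized online algorithm has competitive ratio at least $h/4$.

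*Proof.* The sites are the binary strings of length $h$. Two distinct strings whose longest common prefix has length $j$ are at distance $h^{-j}$. Each site has one single-VM host with fee $1$, period $h^h$, and usage cost $0$. Let $p=1$.

Choose a string $\omega$ uniformly at random. For $j=1,\dots,h$, phase $j$ lasts $h^{j-1}$ slots. Each of its slots has one request, located at $\omega_1\cdots\omega_j0\cdots0$. There are fewer than $h^h$ slots in all, and the bounds on $\mu$, $n$, and $\Delta$ hold. Reserving the host at $\omega$ in the first slot shows that
$$c^*\le1+\sum_{j=1}^hh^{j-1}h^{-j}=2.$$

Let $H_j$ be the number of hosts with prefix $\omega_1\cdots\omega_j$ that the algorithm has reserved by the end of phase $j$, and put $H_0=0$. Let $S_j$ be its service cost in phase $j$. If $H_j=0$, each request of that phase costs at least $h^{-(j-1)}$. Thus $H_j+S_j\ge1$.

The bit $\omega_j$ is independent of everything before phase $j$. The expected fees paid in that phase are therefore at least $\mathbb EH_j-\frac12\mathbb EH_{j-1}$. Summing over the phases, the expected total cost is at least
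$$\sum_{j=1}^h\Big(\mathbb ES_j+\tfrac12\mathbb EH_j\Big)\ge\frac h2.$$
Some fixed $\omega$ therefore gives a ratio of at least $h/4$. ∎

Take the largest $h$ with $h^h\le M$. Propositions 3 and 4 then show the following. For each fixed $K$, on systems with at most $K$ periods and $\min\{\mu,n,\Delta\}\le M$, the optimal deterministic and randomized competitive ratios are both
$$\Theta(\log M/\log\log M).$$

**Remark 5.** In the parking permit problem, every requested day must be covered by a permit, chosen from $K$ types with given prices and durations. No deterministic algorithm achieves a ratio below $K$ on all such price lists [5, Theorem 1]. This is our problem with one site, one single-VM host per type, zero usage costs, and $p$ larger than every fee. Here $\Delta=1$. Proposition 3 is therefore also optimal for deterministic algorithms when $M\le K^{O(1)}$, where its bound is $O(K)$.

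## VII. Conclusion

We studied online procurement in edge-cloud networks with metric latency costs, unit-size requests, and reusable hard capacities. For a fixed number of reservation periods, the optimal competitive ratio is $\Theta(\log M/\log\log M)$, and a deterministic algorithm attains it without extra capacity. In particular, a bounded discount factor and a bounded number of periods give a constant ratio, whatever the size of the network, its capacities, and its demand.

Our bounds leave a gap when $K$ and $M$ both grow: the deterministic lower bound is of order $K+\log M/\log\log M$, while the upper bound is close to the product. The analysis also does not cover a host whose VMs can be reserved under several different contracts, or a charge for moving jobs between slots.
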